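# A Short Proof of the Risk Bound for Hierarchical Dynamic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Dynamic Search (HDS) is a policy of Wolff, Gafni, Revach, Shlezinger and Cohen for locating an anomaly with an unknown parameter among the $M$ leaves of a tree. Their main theorem bounds its Bayesian risk by $cB\log_2M+c\log(\log_2M/c)/D+O(c)$, where $c$ is the cost of a sample and $D$ is a Kullback–Leibler (KL) divergence. We give a short proof of this bound for the same policy. The expected length of each local test is at most a constant plus $\log(\log_2M/c)/D$ times the probability that the test ends the search. Since the search ends only once, it remains to count the tests, which takes one drift inequality. The proof needs no partition of the tree, no last passage times and no light-tail assumption, and it also gives the multi-target bound.

## I. Introduction

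In network monitoring and spectrum sensing, one abnormal data stream must often be found among many normal ones. Deciding which stream to observe next, and when to stop, is a problem in the sequential design of experiments, a subject that goes back to Chernoff [3]. If groups of streams can be observed together along a tree, the number of samples can be logarithmic in the number of streams.

Wang, Cohen and Zhao [2] achieved this for known distributions with a biased random walk on the tree. Wolff, Gafni, Revach, Shlezinger and Cohen [1] introduced HDS for anomalies with an unknown parameter and proved a risk bound of the same form. Their proof separates a search stage from a final test. For the search stage, it partitions the tree, establishes a drift for every individual leaf sample, and imports two lemmas on last passage times from [2]. For the final test, it studies the time at which the parameter estimate settles.

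In this work we treat each local test as a single move and never single out the final one. One form of Wald's identity, applied at two stopping times, gives everything we need at the anomalous leaf. The distance to that leaf then bounds the number of moves.

Section II gives the model and earlier work. Section III states the policy and the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model and Preliminaries

### A. Problem Formulation

**Hierarchical Sampling:** The $M=2^L$ processes, $L\ge1$, are the leaves of a complete binary tree. The leaves are at level $0$ and the root is at level $L$. One leaf is the target. The target and its ancestors are anomalous, and all other nodes are normal.

Each observation of a node at level $\ell$ is an independent draw from a density $f_\ell(\cdot\mid\theta)$. At a normal node, $\theta$ is a known value $\theta_0^{(\ell)}$. At an anomalous node, it is an unknown element of a known set $\Theta_1^{(\ell)}$. We identify parameters that give the same distribution, and write $\mathcal D_\ell$ for the KL divergence at level $\ell$. As in [1], we assume:

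*AS1:* For some $\Delta>0$, both $\mathcal D_\ell(\theta_0^{(\ell)}\|\theta)$ and $\mathcal D_\ell(\theta\|\theta_0^{(\ell)})$ are at least $\Delta$, for all $\ell$ and all $\theta\in\Theta_1^{(\ell)}$.

**Leaf Model:** The leaf model does not depend on $M$, and we omit its level index. Let $\theta_1\in\Theta_1$ be the parameter of the target, and put $D=\mathcal D(\theta_1\|\theta_0)$. Throughout, we keep two regularity conditions imposed in [1, App. B]:

$$
D_{\max}:=\max_{\theta\in\Theta_1}\mathcal D(\theta_1\|\theta)<\infty,
\qquad
\mathbb E_{\theta_1}\!\left[\log^2\frac{f(y\mid\theta_1)}{f(y\mid\theta_0)}\right]<\infty. \tag{1}
$$

That appendix also assumes light-tailed log-likelihood ratios, which we do not need.

**Aim:** A policy $\pi$ samples nodes adaptively, stops, and declares a leaf. Let $P_{\rm Err}(\pi)$ be its error probability and $Q(\pi)$ its expected number of samples, both averaged over a prior on the target's location. For a sampling cost $c\in(0,1)$, its Bayesian risk is

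$$
\mathcal R(\pi)=P_{\rm Err}(\pi)+c\,Q(\pi). \tag{2}
$$

### B. Related Literature

The closest analyses are [1], [2] and [4], all of which partition the tree into subtrees. We know of no other proof of the HDS bound. The recent work [5] proves first-order optimality for composite anomaly identification, but without hierarchical sampling.

Our argument draws on two older lines of work.

1) Feige, Raghavan, Peleg and Upfal [6] analyzed a backtracking walk for noisy search through its distance to the target. Turning a drift into an expected hitting time is Foster's argument [7].

2) The adaptive likelihood ratio is due to Robbins and Siegmund; see [8]. Bounding its one-sided stopping time by Wald's identity plus an estimation loss appears there, and in terms of regret in Cao, Xie, Xie and Xu [9, Thm. 1]. Wald's identity for stopping times of infinite mean is due to Robbins and Samuel [10]. Lemma 1 below combines these ideas, and we prove it directly.

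The martingale bound on false declarations is the one used in [1]. Our contribution is the per-test bound (7), together with the use of Lemma 1 to show that each visit to the target succeeds with probability bounded away from zero.

## III. Hierarchical Dynamic Search

### A. Algorithm Design

We recall the policy $\pi_{\rm HDS}$ of [1]. It starts at the root and runs a local test, with fresh samples, at each node it visits. Ties are broken by any fixed rule.

**Internal Test:** At a node of level $\ell+1$, draw $K_\ell$ samples from each child and compute that child's generalized log-likelihood ratio (GLLR),

$$
\max_{\theta\in\Theta_1^{(\ell)}}\sum_{i=1}^{K_\ell}\log\frac{f_\ell(y_i\mid\theta)}{f_\ell(y_i\mid\theta_0^{(\ell)})}.
$$

If the larger GLLR is positive, move to the corresponding child. Otherwise move to the parent, the root being its own parent. The sample sizes are chosen so that, at every internal node,

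$$
\mathbb P(\text{the move is toward the target})\ge p>\tfrac12,
\qquad K_\ell\le K_{\max}. \tag{3}
$$

As in the proof in [1], $p$ and $K_{\max}$ are treated as constants independent of $M$. Section III-D shows that the theorem requires this reading.

**Leaf Test:** Draw $N$ initial samples, followed by $y_1,y_2,\dots$. Let $\hat\theta_i$ be the maximum likelihood estimate in $\Theta_1$ from the initial samples and $y_1,\dots,y_i$. Define

$$
S_n=\sum_{i=1}^n\log\frac{f(y_i\mid\hat\theta_{i-1})}{f(y_i\mid\theta_0)},
\qquad h=\log\frac Lc,
\qquad T=\inf\{n\ge1:S_n\notin[0,h]\}. \tag{4}
$$

If $S_T>h$, declare the leaf and stop. If $S_T<0$, move to the parent.

The number $N$ is independent of $M$ and $c$. We require only that

$$
r:=\sum_{i\ge0}\mathbb E_{\theta_1}\big[\mathcal D(\theta_1\|\hat\theta_i)\big]<D. \tag{5}
$$

This includes the choice of $N$ in [1, App. B]. Indeed, let $W=\sum_{i\ge0}\mathbb P_{\theta_1}(\hat\theta_i\ne\theta_1)$. The rule given there makes an upper bound on $W$ smaller than $D/D_{\max}$, and $r\le D_{\max}W$.

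Step 1 of Appendix A shows that (3) can be met at each level and that (5) holds for all large $N$.

### B. Performance Analysis

The following is Theorem 1 of [1].

**Theorem 1.** *Suppose that AS1 holds and that $\Theta_1^{(\ell)}$ is finite for $0\le\ell<L$. Then, for every $M=2^L$, every $c\in(0,1)$ and every prior,*

$$
\mathcal R(\pi_{\rm HDS})\le cB\log_2M+\frac{c\log\frac{\log_2M}{c}}{\mathcal D(\theta_1\|\theta_0)}+Ac. \tag{6}
$$

*The constants $A$ and $B$ depend only on the leaf model and on $p$, $K_{\max}$ and $N$. In particular, they are independent of $M$ and $c$.*

*Proof:* Appendix A contains the full argument, which runs as follows. Every local test satisfies

$$
\mathbb E[\text{samples in the test}]\le C+\frac hD\,\mathbb P(\text{the test ends the search}) \tag{7}
$$

for a constant $C$. A test at the target ends the search with probability at least a constant $q_0>0$. Hence the distance to the target plus $2/q_0$, set to zero on termination, falls by at least $2p-1$ per test in expectation. The expected number of tests is therefore at most $AL$. Summing (7) over the tests bounds $Q$, and summing a false declaration probability of at most $c/L$ bounds $P_{\rm Err}$. ∎

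### C. Multi-Target Detection

For $K$ targets, [1] adds three assumptions.

*AS2:* The number $K$ is known.

*AS3:* A declared leaf can be removed from the tree and from later observations.

*AS4:* If a node at level $\ell$ contains targets and has parameter $\vartheta$, then $\mathcal D_\ell(\vartheta\|\theta_0^{(\ell)})-\mathcal D_\ell(\vartheta\|\theta)\ge\Delta$ for some $\theta\in\Theta_1^{(\ell)}$.

The policy runs the walk $K$ times from the root and removes the declared leaf after each run. Rule (3) now refers to the distance to the nearest undeclared target. An error means that the declared set is wrong. If the targets have different parameters, $D$ denotes the smallest of their divergences from $\theta_0$. The same proof gives Theorem 2 of [1].

**Theorem 2.** *Suppose that AS1–AS4 hold and that the sets $\Theta_1^{(\ell)}$ are finite. Then*

$$
\mathcal R(\pi_{\rm HDS})\le cKB'\log_2M+\frac{cK\log\frac{\log_2M}{c}}{D}, \tag{8}
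$$

*where $B'$ depends only on the leaf model and on $p$, $K_{\max}$ and $N$.*

*Proof:* See Appendix B. ∎

### D. Discussion

In [1], suitable sample sizes are obtained from AS1 one level at a time, and the resulting constants are then taken to be independent of $M$. This is valid, for example, if the sets $\Theta_1^{(\ell)}$ have bounded size and the coefficients $\rho_\ell$ of Appendix A stay bounded away from $1$. It does not follow from AS1 alone, and (6) can fail if either constant in (3) varies with $M$. The two examples below show this and are not used in the proofs. Both have one anomalous law per level and satisfy AS1 with $\Delta=1/2$.

**Unbounded Sample Sizes:** At level $\ell$, put $\epsilon=2^{-\ell-1}$ and $\eta=\epsilon e^{-1/\epsilon}$. On three symbols, let the normal law be $(1-\epsilon-\eta,\epsilon,\eta)$ and the anomalous law be $(1-\epsilon-\eta,\eta,\epsilon)$. Both divergences equal $1-e^{-1/\epsilon}$. A correct move from the root requires the anomalous child to emit the third symbol, which has probability at most $K_{L-1}/M$. Any bias toward the target thus forces the first test to use more than $M$ samples.

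**Vanishing Bias:** Put $\delta=2^{-\ell-2}$ and $K_\ell=1$. Let the normal law be Bernoulli$(\delta)$ and the anomalous law be Bernoulli$(\frac12+\delta)$. Every move is correct with probability above $1/2$. In the upper half of the tree, however, the level can be coupled with a reflected symmetric walk for $L^2$ steps, with failure probability $O(L^22^{-L/2})$. Hence $Q=\Omega(L^2)$.

## IV. Conclusions

The risk bound for HDS follows from a bound on the cost of one test and a count of the tests. The leading cost $h/D$ is weighted by the probability of termination, so it is paid only once, however often the walk returns to the target. This makes an analysis of last passage times unnecessary, for one target or several.

## Appendix A: Proof of Theorem 1

We use three classical facts, all of which are also used in [1]. In the last two, $\Lambda_n$ is a random walk whose increments are distributed as $Z$, are independent of the past, and have mean $D\in(0,\infty)$.

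- *Ville's inequality* [11]: a nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.
- *Wald's identity* [12]: $\mathbb E\Lambda_\sigma=D\,\mathbb E\sigma$ for every stopping time $\sigma$ of finite mean.
- *Lorden's inequality* [13]: for $x\ge0$ and $\nu=\inf\{n:\Lambda_n>x\}$, we have $\mathbb E[\Lambda_\nu-x]\le\kappa:=\mathbb E[(Z^+)^2]/D$.

Fix the location of the target. Our bounds do not depend on it, so they hold for any prior. We regard the samples of a leaf test as an infinite sequence, so that $S_n$ is defined for all $n$ and its law does not depend on $M$ or $c$.

**Step 1: Sample sizes and normal leaves.**

Let $y_1,y_2,\dots$ be i.i.d. with density $f$, and let each density $g_i$ be determined before $y_i$ is drawn. Then $U_n=\sum_{i\le n}\log(g_i(y_i)/f(y_i))$ satisfies

$$
\mathbb P(U_n>x\text{ for some }n)\le e^{-x}, \tag{9}
$$

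$$
\mathbb P(U_n\ge0)\le\mathbb E\,e^{U_n/2}\le\rho^n
\quad\text{if }\textstyle\int\sqrt{fg_i}\le\rho\text{ for all }i. \tag{10}
$$

The first is Ville's inequality for $e^{U_n}$. The second is the standard Bhattacharyya bound, obtained by conditioning on one sample at a time.

Let $m_\ell=|\Theta_1^{(\ell)}|$. Let $\rho_\ell$ be the largest value of $\int\sqrt{fg}$ over distinct level-$\ell$ densities $f,g$ with parameters in $\{\theta_0^{(\ell)}\}\cup\Theta_1^{(\ell)}$. By finiteness and Cauchy–Schwarz, $\rho_\ell<1$. Three consequences follow.

*Internal tests.* By (10) and a union bound, a normal child has a positive GLLR with probability at most $m_\ell\rho_\ell^{K_\ell}$. An anomalous child has a nonpositive GLLR with probability at most $\rho_\ell^{K_\ell}$. If neither child errs in this way, the move is correct. So $2m_\ell\rho_\ell^{K_\ell}\le1-p$ suffices for the bias in (3).

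*Wrong estimates.* At the target, $\hat\theta_i\ne\theta_1$ requires another parameter to have likelihood at least that of $\theta_1$ on $N+i$ samples. By (10),

$$
W\le \frac{m_0\rho_0^N}{1-\rho_0}.
$$

Thus $W$ is finite, and (5) holds for all large $N$.

*Normal leaves.* Here (10) gives $\mathbb P(T>n)\le\mathbb P(S_n\ge0)\le\rho_0^n$. Together with (9), this yields

$$
\mathbb ET\le\frac1{1-\rho_0},\qquad \mathbb P(S_T>h)\le\frac cL. \tag{11}
$$

**Step 2: The target leaf.**

Put $X_i=S_i-S_{i-1}$, $Z_i=\log\frac{f(y_i\mid\theta_1)}{f(y_i\mid\theta_0)}$ and $\Lambda_n=Z_1+\dots+Z_n$. The increments $X_i$ and $Z_i$ agree outside the set

$$
J=\{i\ge1:\hat\theta_{i-1}\ne\theta_1\},\qquad \mathbb E|J|=W.
$$

By (1), both $\kappa$ and $b:=\max_{\theta\in\Theta_1}\mathbb E_{\theta_1}\big|\log\frac{f(y\mid\theta)}{f(y\mid\theta_0)}\big|$ are finite. Since $\hat\theta_{i-1}$ is determined before $y_i$ is drawn,

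$$
\mathbb E\sum_{i\in J}|X_i|\le bW,\qquad \mathbb E\sum_{i\in J}|Z_i|\le bW. \tag{12}
$$

**Lemma 1.** *Every almost surely finite stopping time $\sigma$ satisfies $D\,\mathbb E\sigma\le\mathbb ES_\sigma+r$.*

*Proof:* By (12), we may take expectations term by term:

$$
\mathbb E[\Lambda_\sigma-S_\sigma]
=\sum_{i\ge1}\mathbb E\big[\mathbf 1\{\sigma\ge i\}\,\mathcal D(\theta_1\|\hat\theta_{i-1})\big]\le r.
$$

It remains to show that $\mathbb E\Lambda_\sigma=D\,\mathbb E\sigma$. If $\mathbb E\sigma<\infty$, this is Wald's identity. Otherwise, let $Y_n=\sup_{k\ge n}(\Lambda_n-\Lambda_k)$, which has mean at most $1$ by (9). Since $\Lambda_\sigma\ge\Lambda_{\sigma\wedge n}-Y_n$, we get $\mathbb E\Lambda_\sigma\ge D\,\mathbb E[\sigma\wedge n]-1\to\infty$. ∎

We apply the lemma twice.

*Probability of success.* Let $\sigma=\inf\{n\ge1:S_n<0\}$. If $\sigma$ were almost surely finite, Lemma 1 would give $D\le D\,\mathbb E\sigma\le r$, contradicting (5). So $q_0:=\mathbb P(\sigma=\infty)$ is positive, and it does not depend on $M$ or $c$.

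Since $J$ is almost surely finite, the strong law of large numbers gives $S_n\to\infty$. Hence $T<\infty$ almost surely, and

$$
q:=\mathbb P(S_T>h)\ge q_0>0. \tag{13}
$$

*Expected length.* For $j\ge0$, let $O_j$ be the overshoot of the walk $(\Lambda_k-\Lambda_j)_{k\ge j}$ when it first exceeds $(h-S_j)^+$. Given the samples up to time $j$, Lorden's inequality bounds the mean of $O_j$ by $\kappa$.

Suppose that $S_T>h$, and let $j$ be the largest element of $\{0\}\cup J$ with $j\le T$. If $j=T$, then $S_T-h\le X_j$. If $j<T$, then $S$ and $\Lambda$ have the same increments at times $j+1,\dots,T$, so $S_T-h=O_j$. Summing over all candidates for $j$ gives

$$
\mathbb E(S_T-h)^+\le\mathbb E\Big[O_0+\sum_{j\in J}\big(|X_j|+O_j\big)\Big]\le\kappa+(b+\kappa)W=:\kappa'.
$$

As $S_T<0$ whenever the test fails, $\mathbb ES_T\le qh+\kappa'$. Lemma 1 at time $T$ now yields

$$
\mathbb ET\le q\,\frac hD+\frac{\kappa'+r}{D}. \tag{14}
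$$

By (3), (11) and (14), inequality (7) holds at every node with

$$
C=\max\Big\{2K_{\max},\;N+\frac1{1-\rho_0},\;N+\frac{\kappa'+r}{D}\Big\}.
$$

**Step 3: The number of tests.**

Let $G$ be the total number of tests. For $t<G$, let $\Phi_t$ be $2/q_0$ plus the tree distance from the walk to the target after $t$ tests. For $t\ge G$, let $\Phi_t=0$. Given the first $t$ tests, on the event $G>t$, the expectation of $\Phi_t-\Phi_{t+1}$ is at least:

- $2p-1$ at an internal node, by (3);
- $1$ at a normal leaf, since the walk either stops or moves to the parent;
- $q\cdot2/q_0-(1-q)\ge1$ at the target, by (13).

Since $\Phi_t\ge0$, summing over $t$ gives $(2p-1)\sum_{t\ge0}\mathbb P(G>t)\le\Phi_0=L+2/q_0$. Therefore

$$
\mathbb EG\le AL,\qquad A=\frac{1+2/q_0}{2p-1}. \tag{15}
$$

**Step 4: The risk.**

Each test uses fresh samples, so (7) and (11) hold conditionally on the earlier tests. Summing over the tests,

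$$
Q\le\sum_{t\ge1}\Big(C\,\mathbb P(G\ge t)+\frac hD\,\mathbb P(G=t)\Big)\le CAL+\frac hD,
$$

$$
P_{\rm Err}\le\frac cL\sum_{t\ge1}\mathbb P(G\ge t)\le Ac.
$$

Substituting into (2) proves (6) with $B=CA$. ∎

## Appendix B: Proof of Theorem 2

We first check that the internal tests can be biased as in (3). By AS4, the GLLR of a child containing undeclared targets is at least a sum of i.i.d. terms with mean at least $\Delta$. By the law of large numbers, it is positive with probability tending to $1$ as the sample size grows. Normal children are covered by Step 1. When all the GLLRs have the correct sign, the move reduces the distance to the nearest undeclared target.

Now condition on the history before any one of the $K$ runs. Fewer than $K$ leaves have been removed, so an undeclared target remains, even if earlier declarations were wrong. Take the smallest $q_0$ and the largest $C$ over the finitely many possible target parameters. Steps 3 and 4 then apply as written, with distance measured to the nearest undeclared target.

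Each run thus uses at most $BL+h/D$ samples in expectation and declares a normal leaf with probability at most $Ac$. If no run declares a normal leaf, the declared set is correct. Summing over the runs and using $L\ge1$ gives (8) with $B'=A+B$. ∎
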